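# A Short Proof of Correctness and Sample Complexity for Dynamic Beam Zooming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main guarantee for the Dynamic Beam Zooming (DBZ) algorithm of Blinn and Bloch: its initial alignment is $\delta$-probably approximately correct (PAC), with a closed-form sample complexity. The length of a single interval replaces the ten cases in the analysis of the sampling rule, and three Chernoff bounds justify the empirical confidence radius. The algorithm is unchanged. The guarantee as originally printed needs two corrections: the free constants must match the scale of the rewards, and one coefficient in the sample complexity must be enlarged. We prove the corrected statement and show by counterexamples that neither correction can be omitted.

**Index Terms:** millimeter-wave, beam alignment, multi-armed bandits, best-arm identification.

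## I. Introduction

A millimeter-wave link needs a narrow beam pointed at the receiver, and that beam must be found from noisy power measurements. DBZ [1] searches a hierarchical codebook by playing one best-arm identification game per level. Its main guarantee, spread over Lemmas 1–6 and 8 and Section V-F of [1], says that with probability at least $1-\delta$ the search returns an $\epsilon$-optimal beam, within a number of samples given by a Lambert-$W$ formula. Theorem 1 below is that guarantee.

### A. Related Works

Two lines of work underlie the analysis. Table I compares their use in [1] and here.

**Table I. Comparison of proofs.**

| Step | Blinn and Bloch [1] | Present work |
|---|---|---|
| Confidence radius | Lemmas 1, 2 and the variance inequality of [8] | Lemma 1, three Chernoff bounds |
| Sampling and stopping | Lemmas 4–6, ten cases | Lemma 4, one interval |
| From empirical to true variance | Substituted without proof | Lemma 2 |

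A first line concerns gap-based sampling. DBZ uses the UGapE rule of Gabillon, Ghavamzadeh and Lazaric [2], a relative of LUCB [3]. The inequalities in our Lemma 4 are theirs. They are proved in [1], [2], and recently in [4], by distinguishing which candidate is sampled and which is optimal. Related inequalities for rules that follow the empirical leader appear in [5], [6]. Our contribution to this step is a proof without that enumeration.

A second line concerns empirical Bernstein bounds [7], [8]. The proof in [1] invokes [8, Theorem 10], which rests on concentration for self-bounding functions and requires rewards in $[0,1]$. Received power is unbounded. Bounds for unbounded data exist [9], [10], but their radii differ from that of DBZ. We control the first two sample moments separately, as in [7], using the classical sub-gamma calculation [11, Section 2.4] and Maurer's lower-tail argument [12]. Both are written out below.

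### B. Contributions and Outline

- We analyze the sampling and stopping rules with one short deterministic lemma.
- We prove the confidence bound of [1], with the same radius and failure probability, whenever its free constants $B,C$ satisfy $BC\ge 8\nu^2$. Here $\nu^2$ is the reward variance. Without a condition on scale, DBZ is not $\delta$-PAC.
- We obtain the closed-form sample complexity with either empirical or true variances. With true variances, the term of order $1/\mathrm{gap}^2$ is that of [1], while the term of order $1/\mathrm{gap}$ has a larger coefficient. The formula is false without this change.

Sections II and III describe the model and the algorithm. Section IV contains the whole proof, whose union bound and final Lambert-$W$ step follow [1]. The Appendix gives the counterexamples, which the proof does not use.

## II. System Model

The codebook has levels $h=1,\dots,H$, with the narrowest beams at level $H$. A pruning vector specifies which levels are played and always includes $H$. At a played level, a set $\mathcal I_h$ of $K_h\ge2$ beams, or arms, is in contention. This set may depend on earlier games, but its size is fixed. Let $\mathcal I^H=\sum_hK_h$.

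Sampling beam $(h,i)$ gives the received power
$$y=|a_{h,i}+v|^2,$$
where $a_{h,i}\in\mathbb C$ is the beamformed channel and $v\sim\mathcal{CN}(0,\sigma^2)$ is fresh noise. With $\zeta_{h,i}=|a_{h,i}|^2$, the mean and variance are
$$\mu_{h,i}=\zeta_{h,i}+\sigma^2,\qquad \nu_{h,i}^2=\sigma^4+2\zeta_{h,i}\sigma^2 .$$

Fix $\delta\in(0,1)$ and $\epsilon>0$, and set $\epsilon_h=g^{-(H-h)}\epsilon$, where $g$ is the gain per level. A beam is $\epsilon_h$-optimal in a set if its mean is within $\epsilon_h$ of the largest mean in that set. The gaps are
$$\Delta_{h,i}=\Big|\mu_{h,i}-\max_{j\in\mathcal I_h\setminus\{i\}}\mu_{h,j}\Big|,\qquad
\Delta_{h,i,\epsilon}=\max\Big\{\frac{\Delta_{h,i}+\epsilon_h}{4},\frac{\epsilon_h}{2}\Big\}.$$

**Assumption 1.** The channel is constant during each game.

**Assumption 2.** Let $\mathcal A_h$ be the event that a beam of $\mathcal I_h$ covers the receiver. Then $\mathbb P(\mathcal A_h^c)\le\delta/(2H)$, and on $\mathcal A_H$ the set $\mathcal I_H$ contains a best beam of level $H$.

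Both assumptions come from the original analysis. The first is the i.i.d. hypothesis of [1, Lemma 2]. In the second, the probability bound is the hypothesis used in [1, Lemma 3], and the presence of a best beam is used in the proof of [1, Lemma 6].

## III. Algorithm: Dynamic Beam Zooming

We describe one game and drop the index $h$. Let $n$ count the samples taken in the game, and let $\eta$ be its window length. As in [1], the window will be long enough to contain the game, so we only need the rules for $n\le\eta$.

Suppose that arm $i$ has given $N=N_i(n)$ rewards $y_1,\dots,y_N$, and write $\bar y_k$ for the mean of the first $k$. DBZ computes
$$\hat\mu_i=\bar y_N,\qquad \hat\nu_i^2=\frac1N\sum_{k=1}^N(y_k-\bar y_k)^2,\qquad
D_i=2\hat\nu_i\sqrt{\frac{B\beta}{N}}+\frac{b\beta}{N-1}. \tag{1}$$
Here $B,C\ge1$ are design constants, and
$$b=2\sqrt{2BC},\qquad \beta=\beta(n)=\log(cn^4),\qquad c=\frac{15\,\mathcal I^H}{2\delta}.$$
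With $U_i=\hat\mu_i+D_i$ and $L_i=\hat\mu_i-D_i$, define
$$G_i=\max_{j\ne i}U_j-L_i,\qquad \gamma\in\arg\min_iG_i,\qquad u\in\arg\max_{j\ne\gamma}U_j .$$

The game begins by sampling every arm twice. Thereafter, if $G_\gamma<\epsilon_h$, it stops and zooms in on $\gamma$. Otherwise it samples the arm $S\in\{\gamma,u\}$ with the larger radius. Ties are broken arbitrarily.

Like the union bound in [1], our guarantee concerns one pass through the levels. The zoom-out test used for tracking can only cut a pass short, and plays no role below.

The constants $B$ and $C$ are left free in [1]. We choose them as follows, which requires only upper bounds on the signal and noise powers.

**Assumption 3.** $BC\ge8\nu_{h,i}^2$ for every beam. Equivalently, $b\ge8\nu_{h,i}$.

## IV. Analysis

We use two events at each level. In both, $i$ ranges over $\mathcal I_h$ and $n$ over the times $2K_h\le n\le\eta_h$ that the game reaches:
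$$\mathcal B_h=\big\{\forall i,n:\ |\hat\mu_i(n)-\mu_i|<D_i(n)\big\},$$
$$\mathcal V_h=\big\{\forall i,n:\ \hat\nu_i(n)\le\nu_i+3\nu_i\beta(n)/\sqrt{N_i(n)}\big\}.$$
Sections IV-A and IV-B show that these events are likely. Sections IV-C and IV-D are deterministic. The event $\mathcal V_h$ serves only to express the sample complexity through the true variances.

### A. Confidence

Fix one arm, a sample size $N\ge2$ and a number $\beta>0$. Put
$$X_k=y_k-\mu,\qquad m=\frac1N\sum_kX_k,\qquad s^2=\frac1N\sum_kX_k^2,\qquad V=s^2-m^2 .$$
Adding the $k$th sample increases the sum of squared deviations from the sample mean by $\frac{k}{k-1}(y_k-\bar y_k)^2$ [13]. Thus $NV=\sum_{k=2}^N\frac{k}{k-1}(y_k-\bar y_k)^2$, and
$$V/2\le\hat\nu^2\le V\le s^2. \tag{2}$$
We use nothing else about $\hat\nu$, so the analysis also covers the ordinary empirical variance $V$.

**Lemma 1.** *If $B\ge1$ and $b\ge8\nu$, then $\mathbb P(|\hat\mu-\mu|\ge D)\le3e^{-\beta}$.*

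*Proof.* Let $x=\sqrt{2\beta/N}$. By (1) and (2), $D\ge x\sqrt V+4\nu x^2$. We compare $|m|$ with this lower bound. Both scale linearly with the rewards, so we may take $\nu=1$, and then $\sigma^2\le1$.

For $|\lambda|<1$, the non-central chi-squared moment generating function $\mathbb Ee^{\lambda y}=(1-\sigma^2\lambda)^{-1}\exp\big(\lambda\zeta/(1-\sigma^2\lambda)\big)$ gives
$$\log\mathbb Ee^{\lambda X}=\sum_{j\ge2}\Big(\frac{\sigma^4}{j}+\zeta\sigma^2\Big)\sigma^{2j-4}\lambda^j\le\frac{\lambda^2}{2(1-|\lambda|)}, \tag{3}$$
because every coefficient lies in $[0,1/2]$. The fourth cumulant is $6\sigma^8+24\zeta\sigma^6\le6\nu^4$, so $\mathbb EX^4\le9$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$\log\mathbb Ee^{-\lambda X^2}\le-\lambda+9\lambda^2/2\qquad(\lambda\ge0). \tag{4}$$

Apply Chernoff's bound with $\lambda=\pm x/(1+x)$ in (3) and with $\lambda=x/3$ in (4). Each of the three exponents equals $-Nx^2/2=-\beta$, and we find that with probability at least $1-3e^{-\beta}$,
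$$|m|<x+x^2/2\qquad\text{and}\qquad s^2>1-3x .$$

These inequalities imply $\sqrt V\ge1-7x/2$. This is trivial if $x\ge2/7$. Otherwise $m^2<(8x/7)^2<x/2$, so $V>1-7x/2\ge(1-7x/2)^2$. Hence
$$x\sqrt V+4x^2\ge x+x^2/2>|m|. \qquad\blacksquare$$

The next lemma combines a standard truncation with Gaussian concentration [11, Theorem 5.6]. That theorem states that if $Z$ is a standard normal vector and $f$ is $\Lambda$-Lipschitz, then $\mathbb P\big(f(Z)>\mathbb Ef(Z)+\Lambda\sqrt{2\beta}\big)\le e^{-\beta}$.

**Lemma 2.** *If $\beta\ge2$, then $\mathbb P\big(\hat\nu>\nu+3\nu\beta/\sqrt N\big)\le(N+1)e^{-\beta}$.*

*Proof.* Let $R=|a|+\sigma\sqrt\beta$ and
$$f(v_1,\dots,v_N)=\Big(\sum_k\big(\min\{|a+v_k|,R\}^2-\mu\big)^2\Big)^{1/2}.$$
This function is $2R$-Lipschitz. Since $R^2\ge\mu$, we have $f\le s\sqrt N$, so $\mathbb Ef\le\nu\sqrt N$. The real coordinates of the noise have variance $\sigma^2/2$. Thus, with probability at least $1-e^{-\beta}$,
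$$f\le\nu\sqrt N+2R\sigma\sqrt\beta\le\nu\sqrt N+3\nu\beta,$$
where we used $R\sigma\le\nu/\sqrt2+\nu\sqrt\beta\le\frac32\nu\sqrt\beta$. Finally, $\mathbb P(|v_k|>\sigma\sqrt\beta)=e^{-\beta}$ for each $k$. Outside these $N$ events, $f=s\sqrt N\ge\hat\nu\sqrt N$. $\blacksquare$

### B. Confidence with Alignment

**Lemma 3.** *Under Assumptions 1–3, with probability at least $1-\delta$, the events $\mathcal A_h$, $\mathcal B_h$ and $\mathcal V_h$ hold at every played level.*

*Proof.* Condition on the history and the channel at the start of a game. Give each arm an i.i.d. sequence of rewards in advance, to be revealed in order. Its statistics at time $n$ then come from a prefix of some length $2\le N\le n$. By Lemmas 1 and 2, the arm violates $\mathcal B_h$ or $\mathcal V_h$ with probability at most
$$\sum_{n\ge4}\sum_{N=2}^n\frac{N+4}{cn^4}\le\frac2c\sum_{n\ge4}\frac1{n^2}<\frac{\delta}{2\,\mathcal I^H}.$$
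There are at most $\mathcal I^H$ arms in the pass, and the events $\mathcal A_h^c$ add at most $\delta/2$. $\blacksquare$

### C. Sampling Strategy Performance

The smallest interval containing the confidence intervals of $\gamma$ and $u$ also contains the best mean. Its length therefore bounds the gaps of both candidates, whichever is sampled and whichever is optimal.

**Lemma 4.** *Suppose that $\mu_i\in[L_i,U_i]$ for all arms in contention, and let $\mu^*=\max_i\mu_i$. Then*
$$\mu^*-\mu_\gamma\le\max\{G_\gamma,0\},\qquad G_\gamma\le2D_S,\qquad G_\gamma\le4D_S-\Delta_S .$$

*Proof.* Write $G=G_\gamma=U_u-L_\gamma$. The first inequality holds because $\mu_j-\mu_\gamma\le U_j-L_\gamma\le G$ for all $j\ne\gamma$.

Both candidate intervals have length at most $w=2D_S$. By the definition of $u$, some $t\in\{\gamma,u\}$ has $U_t=\max_jU_j$. The minimality of $G$ gives the second inequality:
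$$G\le G_t\le U_t-L_t\le w .$$

For the third, the definition of the gaps and $\gamma\ne u$ give
$$\Delta_S\le\mu^*-\min\{\mu_\gamma,\mu_u\}\le\max_{i,j\in\{\gamma,u\}}(U_i-L_j).$$
Three of these four differences are the two interval lengths and $G$, each at most $w\le2w-G$. The fourth is
$$U_\gamma-L_u=(U_\gamma-L_\gamma)+(U_u-L_u)-G\le2w-G. \qquad\blacksquare$$

The lemma concerns one time step and arbitrary intervals. It therefore applies equally to drifting means and sliding windows, whenever the intervals are valid.

### D. Sample Complexity

Define
$$\Psi(\nu,b,d)=\frac{2B\nu^2+bd+\sqrt{4B^2\nu^4+4B\nu^2bd}}{d^2}.$$
For $r,d>0$, solving a quadratic in $\sqrt r$ shows that
$$d\le2\nu\sqrt{B/r}+b/r\iff r\le\Psi(\nu,b,d). \tag{5}$$

The theorem holds with either of the following choices of $\psi_{h,i}$:
$$\psi_{h,i}=\Psi\big(\max_n\hat\nu_{h,i}(n),\ b,\ \Delta_{h,i,\epsilon}\big), \tag{6a}$$
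$$\psi_{h,i}=\Psi\big(\nu_{h,i},\ b+6\nu_{h,i}\sqrt{B\beta(\eta_h)},\ \Delta_{h,i,\epsilon}\big). \tag{6b}$$
The maximum in (6a) is over the times appearing in $\mathcal B_h$. Put $\aleph_h=\sum_{i\in\mathcal I_h}\psi_{h,i}$ and
$$\eta_{\mathrm{est},h}=\lceil\tau_h\rceil+1,\qquad
\tau_h=-4\aleph_h\,W_{-1}\!\left(-\frac{\exp\big(-\frac{2K_h-1}{4\aleph_h}\big)}{4\aleph_h\,c^{1/4}}\right), \tag{7}$$
where $W_{-1}$ is the lower real branch of the Lambert function.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, the following hold at every played level.*

1. *The events $\mathcal A_h$ and $\mathcal B_h$ occur.*
2. *A beam chosen after at most $\eta_h$ samples is $\epsilon_h$-optimal in $\mathcal I_h$. At level $H$, it is $\epsilon$-optimal among all the narrowest beams.*
3. *At every time $2K_h\le n\le\eta_h+1$ that the game reaches, every arm satisfies*
$$N_{h,i}(n)\le\psi_{h,i}\,\beta(n-1)+2 .$$
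4. *If $\eta_h\ge\eta_{\mathrm{est},h}$, the game takes at most $\eta_{\mathrm{est},h}$ samples.*

*In particular, with windows $\eta_h\ge\eta_{\mathrm{est},h}$, DBZ is $\delta$-PAC: the probability that the pass returns a final beam that is not $\epsilon$-optimal, or takes more than $\sum_h\eta_{\mathrm{est},h}$ samples, is at most $\delta$.*

*Proof.* Work on the event of Lemma 3, which gives 1), and drop the index $h$. The game zooms in only when $G_\gamma<\epsilon_h$, so 2) follows from the first inequality of Lemma 4 and Assumption 2.

For 3), we may assume $N_i(n)>2$. The latest sample of arm $i$ was then requested at a time $n'\le n-1$ at which $S=i$ and $G_\gamma\ge\epsilon_h$. Let $r=(N_i(n')-1)/\beta(n')$. The last two inequalities of Lemma 4 give
$$\Delta_{i,\epsilon}\le D_i(n')\le2\hat\nu_i(n')\sqrt{B/r}+b/r .$$
Inserting the bound from $\mathcal V_h$ into (1) gives instead
$$\Delta_{i,\epsilon}\le D_i(n')\le2\nu_i\sqrt{B/r}+\big(b+6\nu_i\sqrt{B\beta(\eta)}\big)/r .$$
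By (5), $r\le\psi_i$ for both choices of $\psi_i$. Since $N_i(n)=r\beta(n')+2$ and $\beta$ is increasing, 3) follows.

For 4), let $F(z)=z-\aleph\log(cz^4)-(2K-1)$. This function is negative at $2K-1$ and tends to infinity as $z\to\infty$. The equation $F(z)=0$ can be written
$$-\frac{z}{4\aleph}\,e^{-z/(4\aleph)}=-\frac{e^{-(2K-1)/(4\aleph)}}{4\aleph\,c^{1/4}},$$
so its largest root is $\tau$. Hence $\eta_{\mathrm{est}}\ge2K$ and $F(\eta_{\mathrm{est}})>0$. If the game reached $n=\eta_{\mathrm{est}}+1$, summing 3) over the arms would give $F(\eta_{\mathrm{est}})\le0$, a contradiction. $\blacksquare$

### E. Configuring DBZ

Formula (7) and the requirement $\eta_h\ge\eta_{\mathrm{est},h}$ are those of [1, Section V-F]. With (6b), $\aleph_h=O(\sqrt{\log\eta_h})$ as $\eta_h$ grows, so every sufficiently long window meets the requirement.

The coefficient printed in [1, Lemma 8] is $\Psi(\nu_{h,i},b,\Delta_{h,i,\epsilon})$, except that a slip in solving (5) drops the factor $4$ from the last term under the root. From $2\sqrt{1+z}\le2+z$ we get
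$$\Psi(\nu,b,d)\le\frac{4B\nu^2}{d^2}+\frac{2b}{d},$$
and the right side is at most the printed expression evaluated at $2b$. Theorem 1 therefore also gives the printed formula, with the single change that $b$ becomes $2b+12\nu_{h,i}\sqrt{B\beta(\eta_h)}$. The leading term $4B\nu_{h,i}^2/\Delta_{h,i,\epsilon}^2$ is unaffected. Appendix B shows that the factor $\sqrt\beta$ cannot be removed.

## V. Conclusion

The correctness and sample complexity of DBZ follow from three Chernoff bounds and the length of the interval spanned by the two candidates. One further concentration step expresses the result through the true variances. As in [1], the probabilistic part requires a constant channel within each game, and confidence bounds under drift remain to be established.

## Appendix: Necessity of the Corrections

Both examples have one level, two arms and a static channel, so $\beta(n)=\log(15n^4/\delta)$. The constants $B,C\ge1$ are arbitrary and fixed.

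### A. A Condition on Scale Is Needed

Let $\beta=\beta(4)$ and $\rho=(B\beta)^{-1/2}\le1$. Take $\sigma^2=b\beta$, $\zeta_1=0$, $\zeta_2=\sigma^2$ and $\epsilon=\sigma^2/2$, so that arm 1 is not $\epsilon$-optimal.

Suppose that both initial rewards of arm 1 lie in $[6\sigma^2,(6+\rho)\sigma^2]$ and both initial rewards of arm 2 lie in $[0,\rho\sigma^2]$. Then $\hat\nu_i\le\rho\sigma^2/2$ and $D_i\le2\sigma^2$. Hence $L_1\ge4\sigma^2>3\sigma^2\ge U_2$, and DBZ immediately returns arm 1.

For each arm, the density of $y/\sigma^2$ does not depend on $\delta$ and is bounded away from zero on $[0,7]$. The error probability is therefore at least
$$c_0\rho^4=\frac{c_0}{B^2\log^2(3840/\delta)}$$
for an absolute constant $c_0>0$. This exceeds $\delta$ when $\delta$ is small.

### B. The Coefficient in (6b) Must Grow

Take $\sigma^2=1$, $\zeta_1=0$, $\zeta_2=1$ and any fixed $\epsilon>0$. Let $\ell=\log(1/\delta)$. As $\delta\to0$, the sample complexity printed in [1] is $O(\ell)$.

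Let $y_1,y_2,\dots$ be the rewards of arm 1. By the strong law of large numbers, there is a constant $M$ such that, with probability at least $1/2$, all running means of arm 2 and all running means of $y_2,y_3,\dots$ are at most $M$. Independently, $y_1\ge\ell/2$ with probability $\sqrt\delta$.

Suppose that both events occur and $\delta$ is small, and write $N=N_1(n)$. Then $y_2\le M$ and $\hat\nu_1^2\ge(y_1-y_2)^2/(4N)$, so
$$D_1\ge\frac{(y_1-M)\sqrt\ell}{N},\qquad \max\{\hat\mu_1,\hat\mu_2\}\le M+\frac{y_1}{N}.$$
Since the rewards are nonnegative,
$$\min\{G_1,G_2\}\ge D_1-\max\{\hat\mu_1,\hat\mu_2\}\ge\frac{\ell^{3/2}}{4n}-M .$$
Thus, with probability at least $\sqrt\delta/2>\delta$, the game does not stop at any time
$$n\le\min\Big\{\eta,\ \frac{\ell^{3/2}}{4(M+\epsilon)}\Big\}.$$

Take $\eta=\lceil\ell^2\rceil$, which meets the window requirement for small $\delta$. Then no bound of order $\ell$ holds with probability $1-\delta$, even when Assumption 3 is satisfied. For the same window, Theorem 1 with (6b) gives $O(\ell^{3/2})$, which matches this lower bound.
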